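\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{procedure}{Procedure}
\newtheorem*{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cU}{\mathcal U}
\newcommand{\Pow}{\mathrm{Pow}}
\newcommand{\FDP}{\mathrm{FDP}}

\title{\bf What a hierarchy is worth for false discovery rate control: oracle power on regular trees under independence, and a barrier under positive dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When hypotheses form a hierarchy, one would like to report non-redundant discoveries at a suitable resolution, and to profit when signals cluster. We ask how much power is attainable subject to false discovery rate (FDR) control. We propose a randomized procedure, Focused Sampling. For independent null p-values it controls the FDR on any system of overlapping sets, even if a discovery counts as false unless it contains a signal that no other discovery contains. We then consider one-sided Gaussian tests on trees whose degrees depend only on depth, with signals whose typical z-score is large compared to the logarithm of the depth. For every such configuration, the procedure asymptotically matches an oracle that knows the signal up to a symmetry of the tree and is limited only in the length of its list. We give an explicit formula for this power. Finally, we show that gains of this kind are incompatible with validity under positive regression dependence. If $s$ signals are placed on $K$ items with equal marginal probabilities, then a procedure with that guarantee at level $q$ can devote at most about a proportion $eq$ of its item-level discoveries to p-values much larger than $s/K$, however the signals cluster.
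\end{abstract}

\section{Resolution and clustering in hierarchical testing}\label{sec:intro}

Disease classifications, phylogenies and the Gene Ontology (GO) group basic items into nested or overlapping sets. Such a structure can help in two ways. An effect spread thinly over a set may be visible only when the set is tested as a whole. And signals often lie close together, so that each helps to locate the others. The structure also creates redundancy, since one non-null item makes every set containing it non-null.

Katsevich, Sabatti and Bogomolov \cite{KSB} addressed redundancy with Focused BH. This variant of the Benjamini--Hochberg (BH) procedure \cite{BH} controls the FDR after a monotonic filter has pruned the rejections, provided the p-values are positively dependent (PRDS \cite{BY}). It uses one threshold throughout the hierarchy. In their simulations it loses to Yekutieli's procedure \cite{Y} when signals cluster and wins when they are dispersed, and they ask whether the advantages of the two can be combined.

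Later methods recover some of the gain. Weighted Focused BH \cite{BN} learns weights for groups of siblings, and \cite{OKG1,OKG2} allow more general ways of counting set-valued discoveries. BLiP \cite{SJ} nearly maximizes resolution-adjusted power, but its error control requires a correct posterior. These works do not determine the best power available to a frequentist. For unstructured hypotheses the answer is known: with $s$ Gaussian signals of size $\sqrt{2\log(K/s)}+b$ among $K$ items, the optimal power tends to $\Phi(b)$ \cite{ACR}. We seek the counterpart for a hierarchy, separately for each configuration of signals.

We propose Focused Sampling, which draws the rejection set from a discounted posterior distribution. Under independence it controls the FDR for any prior and any system of sets (Theorem~\ref{thm:fdr}). For Gaussian signals on level-regular trees, one version of it is asymptotically optimal for all configurations whose signals are strong compared to the logarithm of the depth (Theorem~\ref{thm:oracle}). The discoverable part of such a signal is found by maximizing half the captured energy minus a description length (Theorem~\ref{thm:formula}). In contrast, procedures valid under PRDS gain almost nothing from clustering at the item level (Theorem~\ref{thm:prds}). So the question in \cite{KSB} has a positive answer under independence, and a negative one if the PRDS guarantee is to be kept.

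Section~\ref{sec:setup} fixes notation, and Section~\ref{sec:method} contains the method and the theorems. An example and a discussion follow in Sections~\ref{sec:example} and~\ref{sec:discussion}. Proofs are in Appendix~\ref{sec:proofs}.

\section{Problem setup}\label{sec:setup}

\subsection{Items, nodes and redundant discoveries}

There are $K$ items with p-values $\bm p\in(0,1]^K$, and $\mathcal I_0\subseteq[K]$ is the set of null items. Each node $j\in[m]$ carries a nonempty set $\cA_j\subseteq[K]$, and is null if $\cA_j\subseteq\mathcal I_0$. For $U\subseteq[m]$ write $\cA(U)=\bigcup_{j\in U}\cA_j$. The false discovery proportion $\FDP(U)$ is the fraction of null nodes in $U$, with $0/0=0$.

This quantity does not penalize a list of many overlapping sets that all owe their significance to one gene. We therefore control a larger one.

\begin{definition}
A node $j\in U$ is \textbf{unsupported} if $\cA_j\setminus\cA(U\setminus\{j\})\subseteq\mathcal I_0$. We write $\FDP^+(U)$ for the fraction of unsupported nodes in $U$.
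\end{definition}

\noindent Every other member of $U$ has a non-null item of its own. We have $\FDP^+\ge\FDP$, with equality when the reported sets are disjoint. Our dependence assumption is
\begin{equation}\tag{I}\label{I}
\parbox{0.85\linewidth}{the null p-values satisfy $\PP[p_k\le t]\le t$ for all $t$, and are independent of each other and of the non-null p-values.}
\end{equation}
Statistics for overlapping nodes may still be strongly dependent.

\subsection{Power on a tree}\label{sec:powersetup}

Let the nodes form a rooted tree with $D$ levels. The items are the leaves, and $\cA_j$ is the set of leaves at or below $j$. Node $v$ has $c_v$ children. The tree is \emph{level-regular} if $c_v$ depends only on the depth of $v$. An \emph{antichain} is a set of nodes with disjoint $\cA_j$; these are the possible outputs of the outer nodes filter of \cite{KSB,Y}.

Put $X_k=\Phi^{-1}(1-p_k)$ and $u_j=\mathbf 1_{\cA_j}/\sqrt{|\cA_j|}$. To study power we assume
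\begin{equation}\label{model}
X\sim N(\theta,I_K),\qquad \theta=\sum_{j\in S}\mu_ju_j,\qquad \mu_j>0,
\end{equation}
where $S$ is an antichain of $s\ge1$ \emph{anchor nodes}. Their depths, positions and strengths are arbitrary, so every nonzero $\theta\ge0$ has this form. Let $\mu$ be the root mean square of the $\mu_j$, so that $\|\theta\|^2=s\mu^2$. The energy captured by an antichain $U$, and the power of a procedure $\cU$ that reports antichains, are
\[
\cE_\theta(U)=\sum_{j\in U}\langle u_j,\theta\rangle^2,\qquad
\Pow_\theta(\cU)=\frac{\E[\cE_\theta(\cU)]}{\|\theta\|^2}\in[0,1].
\]
If the anchors are leaves of equal strength and leaves are reported, this is the expected fraction of signals found. A reported node with $a$ leaves, exactly one of them such a signal, earns $1/a$ of a discovery, as in \cite{SJ}.

For a target level $q$, set
\begin{equation}\label{rho}
\rho=\log\{60(D+1)^2(\mu+3)^2/q\}.
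\end{equation}

\begin{definition}
Let $\sigma$ be a uniformly random automorphism of the rooted tree, and let $Y\sim N(\sqrt\gamma\,\sigma\theta,I_K)$ given $\sigma$. The \textbf{oracle power} $\Pow^*_\theta(\gamma)$ is the supremum of $\E[\cE_{\sigma\theta}(\cU(Y))]/\|\theta\|^2$ over all possibly randomized rules $\cU$ that report antichains and satisfy $\E|\cU|\le\rho s$.
\end{definition}

\noindent The oracle knows the number, strengths, resolutions and relative positions of the signals. It need not control any error rate. It is the tree analogue of the permutation-invariant oracle of compound decision theory \cite{HR}. Some limit on its list is needed, since reporting all leaves captures everything; compare the sparsity-preserving procedures of \cite{ACR}.

When the anchors are leaves and $q\le1/e$, this limit hardly restricts procedures with FDR at most $q$. An antichain then has at most $s$ non-null nodes, and $\rho\ge8$. A list longer than $\rho s$ thus has $\FDP\ge7/8$, and occurs with probability at most $8q/7$. So the power of any such procedure, averaged over $\sigma$, is at most $\Pow^*_\theta(1)+8q/7$.

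\section{Focused Sampling}\label{sec:method}

\subsection{Methodology}

The procedure has two inputs. The first measures the evidence for a list.

\begin{definition}
An \textbf{evidence function} assigns to each $U\subseteq[m]$ a finite measurable function $W(U,\bm p)\ge0$, with $W(\varnothing,\bm p)=1$, such that:
\begin{itemize}
\item[(W1)] $W(U,\bm p)$ depends only on $(p_k)_{k\in\cA(U)}$ and is nonincreasing in each of them;
\item[(W2)] for $j\in U$ and $C=\cA_j\setminus\cA(U\setminus\{j\})$, we have $\int W(U,\bm p)\,d\bm p_C\le W(U\setminus\{j\},\bm p)$.
\end{itemize}
\end{definition}

\noindent One example is a product of nonincreasing node-level e-values \cite{WR} when the sets in $U$ are disjoint, and zero otherwise. Another, suited to GO, is $\prod_{k\in\cA(U)}f(p_k)$ for a nonincreasing density $f$. The latter is the type of likelihood used in model-based gene set analysis \cite{BGR}.

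The second input is a prior $\pi\ge0$ on subsets of $[m]$, with total mass in $(0,1]$. We thin it with a uniformly distributed retention probability, as in Bayesian multiplicity adjustment \cite{SB}, and charge a factor $q$ for each retained node:
\begin{equation}\label{w}
w(U)=q^{|U|}\sum_{T\supseteq U}\pi(T)\int_0^1\tau^{|U|}(1-\tau)^{|T|-|U|}\,d\tau .
\end{equation}

\begin{procedure}[\textbf{Focused Sampling}]
Given $\bm p$, $W$, $\pi$ and $q\in(0,1)$:
\begin{enumerate}
\item Compute $Z(\bm p)=\sum_Uw(U)W(U,\bm p)$.
\item Report a random set $\cU^*$, equal to $U$ with probability $w(U)W(U,\bm p)/Z(\bm p)$.
\end{enumerate}
\end{procedure}

\paragraph{The tree version.} On a tree we make the following choices, which involve no tuning. For antichains let
\begin{equation}\label{ell}
W(U,X)=\prod_{j\in U}\ell(\langle u_j,X\rangle),\qquad
\ell(x)=\sum_{b=0}^\infty\frac{e^{bx-b^2/2}}{(b+1)(b+2)},
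\end{equation}
and let $W=0$ for other sets. The function $\ell$ is increasing and has mean one under $N(0,1)$, so (W1) and (W2) hold.

For an antichain $U$, let $n_v$ be the number of children of $v$ that belong to $U$ or have a descendant in $U$. The \emph{description length} of $U$ is
\begin{equation}\label{H}
H(U)=\sum_v\log\binom{c_v}{n_v}.
\end{equation}
It is small when the nodes of $U$ are coarse or close together. Put $\nu_0=\frac1{2(D+1)}$, $\nu_1=\frac D{D+1}$, and $\nu_n=\frac{2^{-n}}{D+1}$ for $n\ge2$. These numbers sum to one. Our prior is supported on nonempty antichains:
\begin{equation}\label{prior}
\pi(U)=e^{-H(U)}\,\nu_0^{|U|}\prod_{v:\,n_v\ge1}\nu_{n_v}.
\end{equation}
To see that its mass is at most one, explore the tree from the root. A visited node $v$ draws $n$ from $\nu$. If $n=0$ it joins $U$. If $1\le n\le c_v$, a uniformly chosen set of $n$ children is visited. Otherwise the exploration is abandoned. Then $\pi(U)$ is the probability of ending with $U$.

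The tree version can be sampled exactly. Write $\ell_v=\ell(\langle u_v,X\rangle)$ and compute, from the leaves upward,
\[
Z_v(\tau)=\nu_0(1-\tau+\tau q\ell_v)+\sum_{n=1}^{c_v}\nu_n\binom{c_v}{n}^{-1}\mathrm{Sym}_n\{Z_{v'}(\tau):v'\text{ a child of }v\},
\]
where $\mathrm{Sym}_n$ is the elementary symmetric polynomial. Then $Z=\int_0^1Z_{\rm root}(\tau)\,d\tau$. The integrands in \eqref{w} have degree at most $K$, so $K$-point Gaussian quadrature is exact. Draw $\tau$ among the quadrature points, draw $T$ from the root downward, and keep each $j\in T$ with probability $\tau q\ell_j/(1-\tau+\tau q\ell_j)$. Given the $\ell_v$ and the quadrature rule, this takes $O(K\sum_v(1+c_v^2))$ arithmetic operations.

\subsection{FDR control results}

\begin{theorem}\label{thm:fdr}
Assume \eqref{I}. For any sets $\cA_j$, any evidence function and any prior, Focused Sampling satisfies $\E[\FDP^+(\cU^*)]\le q$.
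\end{theorem}

The guarantee is frequentist: it holds for each fixed $\mathcal I_0$, and neither the prior nor the likelihood needs to be correct. On any tree, the tree version reports an antichain and controls its FDR.

\subsection{Power results}

The following is our main result.

\begin{theorem}\label{thm:oracle}
Assume model \eqref{model} on a level-regular tree, and $q\le1/e$. The tree version of Focused Sampling satisfies $\E|\cU^*|\le\rho s$. If $\mu\ge2$, then for every $\delta\in(0,1]$,
\[
\Pow_\theta(\cU^*)\ \ge\ \Pow_\theta^*\big((1-\delta/\mu)^2\big)-\frac{5\rho}{\delta\mu}.
\]
\end{theorem}

The oracle on the right sees signals whose root mean square z-score is $\mu-\delta$ instead of $\mu$. Fix $q$ and suppose $\mu/\log(D+1)\to\infty$. Then the choice $\delta=\sqrt{\rho/\mu}$ sends both this handicap and the error term to zero. For example, a binary tree has $D=1+\log_2K$, so it suffices that $\mu\gg\log\log K$. The usual testing thresholds are of order $\sqrt{\log K}$. Nothing is assumed about the number or the arrangement of the anchors.

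Next we compute the power. For $\gamma>0$, let $U_\gamma$ be any maximizer in
\begin{equation}\label{Psi}
\Psi(\gamma)=\max\Big\{\frac\gamma2\,\cE_\theta(U)-H(U):\ U\text{ an antichain},\ |U|\le s\Big\},
\end{equation}
and set $\psi(\gamma)=\cE_\theta(U_\gamma)/\|\theta\|^2$. This is a deterministic optimization problem.

\begin{theorem}\label{thm:formula}
Assume model \eqref{model} on a level-regular tree, and $q\le1/e$. For every $\epsilon\in(0,1)$, the tree version satisfies
\[
\psi(1-\epsilon)-\frac{10\rho}{\epsilon\mu}\ \le\ \Pow_\theta(\cU^*)\ \le\ \Pow_\theta^*(1)\ \le\ \psi(1+\epsilon)+\frac{10\rho}{\epsilon\mu}.
\]
\end{theorem}

When $\mu\gg\rho$, the best attainable power is therefore $\psi(1)+o(1)$, unless $\psi$ jumps near $1$. A group of nodes is discoverable when half its energy pays for describing its position. Nearby signals share the cost of their common path from the root, so a group can be discoverable even though no member would be alone.

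\subsection{A barrier under positive dependence}

Recall that $\bm p$ is PRDS if $\PP[\bm p\in\mathcal D\mid p_k=x]$ is nondecreasing in $x$ for each null item $k$ and each increasing set $\mathcal D$. Call a possibly randomized procedure \emph{PRDS-valid} if its FDR is at most $q$ whenever $\bm p$ is PRDS and the null p-values satisfy $\PP[p_k\le t]\le t$. Focused BH with Simes p-values and a monotonic filter is an example \cite[Theorem 1(ii)]{KSB}.

We evaluate such procedures in a \emph{signal model}, for arbitrary sets $\cA_j$. First draw a set $I\subseteq[K]$, together with nonincreasing densities $(f_k)_{k\in I}$ on $(0,1]$, from any finitely supported distribution. Then draw the $p_k$ independently, with density $f_k$ on $I$ and uniformly elsewhere. The procedure may be tailored to the model.

\begin{theorem}\label{thm:prds}
Fix a signal model and $0<h<t\le1$. Call node $j$ \emph{faint} if $\PP[\cA_j\cap I\ne\varnothing]\le h$ and $p_k>t$ for every $k\in\cA_j\cap I$. Every PRDS-valid procedure $\cU$ satisfies
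\[
\E\left[\frac{|\{j\in\cU:\ j\text{ is faint}\}|}{|\cU|}\right]\ \le\ eq\,\frac{1+\sqrt{h/t}}{1-\sqrt{h/t}}.
\]
\end{theorem}

The bound involves the model only through marginal probabilities, so clustering does not enter. If each item is a signal with probability $s/K$, then single items with $p_k>100s/K$ make up on average at most a fraction $3.4q$ of the discoveries.

\begin{corollary}\label{cor}
On a level-regular tree, let $\theta$ have $s$ leaf anchors of equal strength $\mu$, in any arrangement, and let $K/s\to\infty$. The power of a PRDS-valid procedure that reports leaves, averaged over $\sigma$, is at most
\[
\Phi\big(\mu-\sqrt{2\log(K/s)}\big)+eq+o(1).
\]
\end{corollary}

The first term is the optimal power with no structure at all \cite{ACR}.

\subsection{Comparison to other methods and results}

Focused BH and Weighted Focused BH threshold p-values and then filter. STAR \cite{LRF} learns from structure, but moves along a nested sequence of candidate sets, which is ill-suited to antichains \cite{KSB}. Focused Sampling compares whole lists and needs neither a threshold nor an ordering. Bayesian power has also been combined with frequentist FDR control for linear models, through conditional randomization \cite{ALM}. For Gaussian data, validity after selection can instead be obtained by splitting the information with added noise \cite{RY}, though this leaves open how to select. We use such a split to bound the oracle.

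Our power analysis draws on ideas from outside multiple testing. Criterion \eqref{Psi} resembles complexity-penalized tree approximation \cite{Do}, and posterior weights with a coding prior are standard in oracle inequalities for estimation \cite{LB}. Theorem~\ref{thm:oracle} rests on the link between relative entropy and estimation error in Gaussian noise \cite{GSV,V}. The closest analogues of Theorem~\ref{thm:formula} known to us concern a known subgraph planted in a random graph \cite{MNSSZ,LPRZ}. We borrow from that work the idea of decomposing a likelihood by its overlap with the truth. Here the signal is unknown to the procedure and may occupy several resolutions.

\section{An example with clustered signals}\label{sec:example}

Take a binary tree with $K=2^{d_1+d_2+d_3+d_4}$ leaves. Starting from the root, follow both children for $d_1$ steps, one child for $d_2$ steps, both for $d_3$ steps, and one for $d_4$ steps. Place a signal of strength $\mu$ at each leaf reached. This gives $2^{d_1}$ clusters of $r=2^{d_3}$ signals. Fix $q$, let $D\to\infty$ with $d_4/D$ bounded away from zero, and define
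\[
\mu_*^2=(2\log2)\,(d_4+d_2/r),\qquad \mu_{\rm BH}^2=2\log(K/s)=(2\log2)\,(d_4+d_2).
\]

We have $H(S)=s\mu_*^2/2$. Now take any antichain $U$ with $|U|\le s$, and put $x=\cE_\theta(U)/\mu^2$. A signal covered by a node of height $i<d_4$ adds $2^{-i}$ to $x$. It accounts for at least $d_4-i+d_2/r\ge2^{-i}(d_4+d_2/r)$ edges of the subtree joining $U$ to the root. A signal covered by a higher node adds at most $2^{-d_4}$ to $x$. Since $H(U)/\log2$ is at least the number of edges minus $2s$,
\[
\tfrac\gamma2\,\cE_\theta(U)-H(U)\le\tfrac12(\gamma\mu^2-\mu_*^2)\,x+o(s\mu_*^2).
\]
Compare this bound with the values at $U=S$ and $U=\varnothing$, and apply Theorem~\ref{thm:formula} with $\mu/\mu_*$ fixed. The power of Focused Sampling tends to one if $\mu>\mu_*$, and the oracle power tends to zero if $\mu<\mu_*$.

By Corollary~\ref{cor}, a PRDS-valid list of leaves has power at most $eq+o(1)$ whenever $\mu/\mu_{\rm BH}$ is fixed below one. The two thresholds agree for isolated signals ($r=1$). Their ratio can be made arbitrarily large by increasing $r$ and $d_2/d_4$.

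\section{Discussion}\label{sec:discussion}

With independent Gaussian noise on a level-regular tree, the value of the hierarchy for strong signals is given by \eqref{Psi}, and one FDR-controlling procedure attains it without knowing the resolution or the clustering. Under PRDS alone, a cluster of moderately small p-values cannot be told apart from a burst of dependent noise. The insensitivity of Focused BH to clustering is thus a consequence of its guarantee.

\subsection{Limitations and future work}

Theorems~\ref{thm:oracle} and~\ref{thm:formula} hold in finite samples, but their error terms are small only for very large problems. We have run no simulations, and the factor $q$ per node may make Focused Sampling less powerful than Focused BH at moderate sizes. The output is also random. The power theory covers one-sided signals on level-regular trees, whereas Theorem~\ref{thm:fdr} covers all set systems. A formula like \eqref{Psi} for irregular trees or for GO remains open, as does the attainable power under dependence assumptions between \eqref{I} and PRDS.

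\begin{thebibliography}{99}\small
\bibitem{KSB} E. Katsevich, C. Sabatti and M. Bogomolov. Filtering the rejection set while preserving false discovery rate control. \emph{J. Amer. Statist. Assoc.}, 118:165--176, 2023.
\bibitem{BH} Y. Benjamini and Y. Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B}, 57:289--300, 1995.
\bibitem{BY} Y. Benjamini and D. Yekutieli. The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.}, 29:1165--1188, 2001.
\bibitem{Y} D. Yekutieli. Hierarchical false discovery rate-controlling methodology. \emph{J. Amer. Statist. Assoc.}, 103:309--316, 2008.
\bibitem{BN} M. Bogomolov and S. Nandi. Leveraging the group structure of hypotheses for more powerful multiple testing with FDR control for the filtered rejection set. arXiv:2509.15444.
\bibitem{OKG1} S. Organ, T. Kenney and H. Gu. Setwise hierarchical variable selection and the generalized linear step-up procedure for false discovery rate control. arXiv:2603.02160.
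\bibitem{OKG2} S. Organ, T. Kenney and H. Gu. Hypergraph variable selection with false discovery rate control. arXiv:2606.20514.
\bibitem{SJ} A. Spector and L. Janson. Controlled discovery and localization of signals via Bayesian linear programming. arXiv:2203.17208.
\bibitem{ACR} K. Abraham, I. Castillo and \'E. Roquain. Sharp multiple testing boundary for sparse sequences. arXiv:2109.13601.
\bibitem{HR} J. Hannan and H. Robbins. Asymptotic solutions of the compound decision problem for two completely specified distributions. \emph{Ann. Math. Statist.}, 26, 1955.
\bibitem{WR} R. Wang and A. Ramdas. False discovery rate control with e-values. \emph{J. R. Stat. Soc. B}, 84, 2022.
\bibitem{BGR} S. Bauer, J. Gagneur and P. Robinson. GOing Bayesian: model-based gene set analysis of genome-scale data. \emph{Nucleic Acids Res.}, 38, 2010.
\bibitem{SB} J. Scott and J. Berger. Bayes and empirical-Bayes multiplicity adjustment in the variable-selection problem. \emph{Ann. Statist.}, 38, 2010.
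\bibitem{LRF} L. Lei, A. Ramdas and W. Fithian. STAR: a general interactive framework for FDR control under structural constraints. arXiv:1710.02776.
\bibitem{ALM} T. Ahn, L. Lin and S. Mei. Near-optimal multiple testing in Bayesian linear models with finite-sample FDR control. arXiv:2211.02778.
\bibitem{RY} D. Rasines and G. A. Young. Splitting strategies for post-selection inference. \emph{Biometrika}, 110, 2023.
\bibitem{Do} D. Donoho. CART and best-ortho-basis: a connection. \emph{Ann. Statist.}, 25, 1997.
\bibitem{LB} G. Leung and A. Barron. Information theory and mixing least-squares regressions. \emph{IEEE Trans. Inform. Theory}, 52, 2006.
\bibitem{GSV} D. Guo, S. Shamai and S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory}, 51:1261--1282, 2005.
\bibitem{V} S. Verd\'u. Mismatched estimation and relative entropy. \emph{IEEE Trans. Inform. Theory}, 56, 2010.
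\bibitem{MNSSZ} E. Mossel, J. Niles-Weed, Y. Sohn, N. Sun and I. Zadik. Sharp thresholds in inference of planted subgraphs. \emph{Conference on Learning Theory}, 2023.
\bibitem{LPRZ} D. Lee, F. Pernice, A. Rajaraman and I. Zadik. The fundamental limits of recovering planted subgraphs. \emph{Conference on Learning Theory}, 2025.
\bibitem{Ha} T. E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.}, 56:13--20, 1960.
\end{thebibliography}

\appendix
\section{Proofs of main results}\label{sec:proofs}

\subsection{Proof that Focused Sampling controls the FDR}

\begin{lemma}\label{lem:w}
For every $U\subseteq[m]$, we have $\sum_{j\notin U}w(U\cup\{j\})\le q(|U|+1)w(U)$.
\end{lemma}
\begin{proof}
Let $|U|=a$ and fix $T\supseteq U$ with $|T|=n$. If $n>a$, the coefficient of $\pi(T)$ on the left is
\[
q^{a+1}(n-a)\int_0^1\tau^{a+1}(1-\tau)^{n-a-1}d\tau=q^{a+1}(a+1)\int_0^1\tau^a(1-\tau)^{n-a}d\tau ,
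\]
which is its coefficient on the right. If $n=a$, the coefficient on the left is zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fdr}]
Note that $Z\ge w(\varnothing)>0$. Put $\Lambda(U)=\E[W(U,\bm p)/Z(\bm p)]$, so that $\PP[\cU^*=U]=w(U)\Lambda(U)$.

Let $j$ be unsupported in $U$, and let $C=\cA_j\setminus\cA(U\setminus\{j\})\subseteq\mathcal I_0$. Given $\bm p_{-C}$, the coordinates of $\bm p_C$ are independent. As functions of them, $W(U,\bm p)$ is nonincreasing and $1/Z$ is nondecreasing. Harris's inequality \cite{Ha} states that two such functions of independent variables are nonpositively correlated. Hence
\[
\E\Big[\frac{W(U,\bm p)}{Z}\,\Big|\,\bm p_{-C}\Big]
\le\E[W(U,\bm p)\mid\bm p_{-C}]\ \E\Big[\frac1Z\,\Big|\,\bm p_{-C}\Big]
\le W(U\setminus\{j\},\bm p)\ \E\Big[\frac1Z\,\Big|\,\bm p_{-C}\Big].
\]
The second step uses (W1), (W2) and the fact that null p-values are stochastically at least uniform. Since $W(U\setminus\{j\},\bm p)$ is a function of $\bm p_{-C}$, we obtain $\Lambda(U)\le\Lambda(U\setminus\{j\})$. Substituting $U'=U\setminus\{j\}$ and using Lemma~\ref{lem:w},
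\[
\E[\FDP^+(\cU^*)]=\sum_U\sum_{\substack{j\in U\\ \text{unsupported}}}\frac{w(U)\Lambda(U)}{|U|}
\le\sum_{U'}\Lambda(U')\sum_{j\notin U'}\frac{w(U'\cup\{j\})}{|U'|+1}
\le q\sum_{U'}w(U')\Lambda(U')=q.\qedhere
\]
\end{proof}

\subsection{Lemmas for the tree version}

In this and the next two subsections, the tree is level-regular and $q\le1/e$. Then $\rho\ge8$, $\rho\ge\log D+4$ and $\rho\ge\log(2eD\mu^2)$. The functions $H$, $\pi$, $w$ and $W$ are unchanged when an automorphism is applied to their arguments. So the power and expected length of $\cU^*$ are the same under $\theta$ as under $\tilde\theta=\sigma\theta$. Throughout, $g\sim N(0,I_K)$ is independent of $\sigma$, and $g_j=\langle u_j,g\rangle$. The $g_j$ within an antichain are independent.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(i)] For $a\ge0$ and all $x$, we have $\ell(x)\ge e^{-1/8}(a+3)^{-2}e^{ax-a^2/2}$.
\item[(ii)] For all $x$, we have $(\log\ell)'(x)\le x_++2$.
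\item[(iii)] A nonempty antichain $U$ has $\pi(U)\ge e^{-H(U)}\{8e(D+1)^2\}^{-|U|}$.
\item[(iv)] An antichain $U$ has at least $e^{H(U)}$ distinct images under automorphisms.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Write $a=b+\lambda$ with $b=\lfloor a\rfloor$. Then
\[
ax-\tfrac{a^2}2=(1-\lambda)\big(bx-\tfrac{b^2}2\big)+\lambda\big((b+1)x-\tfrac{(b+1)^2}2\big)+\tfrac{\lambda(1-\lambda)}2 .
\]
So one of the terms $b$, $b+1$ in \eqref{ell} has exponent at least $ax-a^2/2-1/8$. Its coefficient is at least $(a+3)^{-2}$.

(ii) The derivative is the mean of $b$ under weights proportional to the terms in \eqref{ell}. With $n=\lceil x_+\rceil$, term $n+i$ is at most $e^{-i^2/2}$ times term $n$. So the mean is at most $n+\sum_{i\ge1}ie^{-i^2/2}\le n+1\le x_++2$.

(iii) At most $D|U|$ nodes have $n_v=1$, and $\nu_1^D\ge1/e$. For $n\ge2$ we have $\nu_n\ge\{4(D+1)\}^{-(n-1)}$. Finally, $\sum_{v:n_v\ge1}(n_v-1)=|U|-1$. Insert these facts into \eqref{prior}.

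(iv) Use induction on the depth. The $n_v$ occupied children of the root $v$ can be sent, preserving a fixed order, to any $n_v$ of its $c_v$ children. Their subtrees can then be rearranged independently. Different choices give different images.
\end{proof}

For $\gamma>0$ let $Y_\gamma=\sqrt\gamma\,\tilde\theta+g$. Its density with respect to $N(0,I_K)$ is
\[
M_\gamma(y)=\E_\sigma\exp\{\sqrt\gamma\langle\sigma\theta,y\rangle-\gamma\|\theta\|^2/2\}.
\]
Define
\[
F(\gamma)=\E\log M_\gamma(Y_\gamma),\qquad B(\gamma)=\E\big\|\E[\tilde\theta\mid Y_\gamma]\big\|^2 .
\]
The smallest mean squared error in estimating $\tilde\theta$ from $Y_\gamma$ is $\|\theta\|^2-B(\gamma)$, and $B$ is nondecreasing. The mutual information of $\tilde\theta$ and $Y_\gamma$ is $\gamma\|\theta\|^2/2-F(\gamma)$. By \cite[Theorem 2]{GSV}, for any square-integrable input the derivative of this mutual information is half the smallest mean squared error. Thus $F'=B/2$, and for $\gamma<\gamma'$,
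\begin{equation}\label{immse}
\tfrac12(\gamma'-\gamma)B(\gamma)\le F(\gamma')-F(\gamma)\le\tfrac12(\gamma'-\gamma)B(\gamma').
\end{equation}
Jensen's inequality applied to $L/M_\gamma$ also gives
\begin{equation}\label{gibbs}
\E\log L(Y_\gamma)\le F(\gamma)\quad\text{for every function }L>0\text{ with }\E L(g)\le1 .
\end{equation}

The next two lemmas compare both the oracle and our procedure with $B$.

\begin{lemma}\label{lem:oracle}
For $\gamma,\eta>0$, we have $\|\theta\|^2\,\Pow^*_\theta(\gamma)\le B(\gamma+\eta)+\rho s/\eta$.
\end{lemma}
\begin{proof}
Let $\cU$ be a rule based on $Y_\gamma$ with $\E|\cU|\le\rho s$. Let $Y'=\sqrt\eta\,\tilde\theta+g'$, with fresh noise $g'$. The estimator $\eta^{-1/2}\sum_{j\in\cU}\langle u_j,Y'\rangle u_j$ of $\tilde\theta$ has mean squared error
\[
\|\theta\|^2-\E[\cE_{\tilde\theta}(\cU)]+\E|\cU|/\eta .
\]
The statistic $(\sqrt\gamma\,Y_\gamma+\sqrt\eta\,Y')/\sqrt{\gamma+\eta}$ is sufficient for $\tilde\theta$, and has the same conditional law as $Y_{\gamma+\eta}$. So this error is at least $\|\theta\|^2-B(\gamma+\eta)$.
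\end{proof}

\begin{lemma}\label{lem:ours}
We have $\E|\cU^*|\le\rho s$, and for every $\kappa\in(0,1)$,
\[
\|\theta\|^2\,\Pow_\theta(\cU^*)\ge B\big((1-\kappa)^2\big)-\kappa\rho\|\theta\|^2-\rho s/\kappa .
\]
\end{lemma}
\begin{proof}
Let $\kappa\in[0,1)$. Put $X=\tilde\theta+g$ and $Y=(1-\kappa)\tilde\theta+g$, and run the procedure on $X$.

\emph{Step 1: a lower bound on $Z$.} By Lemma~\ref{lem:basic}(i) and the inequality $\prod_{j\in S}(\mu_j+3)\le(\mu+3)^s$, every automorphism $\sigma$ satisfies
\[
W(\sigma S,x)\ge e^{-s/8}(\mu+3)^{-2s}\exp\{\langle\sigma\theta,x\rangle-\|\theta\|^2/2\}.
\]
Keep only the images of $S$ in the sum defining $Z$. Each has weight $w(S)\ge q^s\pi(S)/(s+1)$, and $\sigma S$ is uniform among them. By Lemma~\ref{lem:basic}(iii) and (iv),
\[
Z(x)\ge w(S)\,e^{H(S)}\,\E_\sigma W(\sigma S,x)\ge e^{-\rho s}M_1(x).
\]
Here we used $(s+1)e^{s/8}\le e^s$ and $8e^2\le60$. Hence $\E\log Z(X)\ge F(1)-\rho s$.

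\emph{Step 2: comparison with a weaker signal.} Let $L(y)=\sum_Uq^{-|U|}w(U)W(U,y)$. By \eqref{w} and the binomial theorem, $\E L(g)=\sum_T\pi(T)\le1$. So \eqref{gibbs} gives $\E\log L(Y)\le F((1-\kappa)^2)$. Moreover,
\[
\frac{L(Y)}{Z(X)}=\E\left[q^{-|\cU^*|}\frac{W(\cU^*,Y)}{W(\cU^*,X)}\ \middle|\ \sigma,g\right].
\]
Take logarithms, apply Jensen's inequality, and use $\log(1/q)\ge1$. Together with Step 1, this gives
\begin{equation}\label{key}
\E\left[\log\frac{W(\cU^*,X)}{W(\cU^*,Y)}-|\cU^*|\right]\ge F(1)-F\big((1-\kappa)^2\big)-\rho s .
\end{equation}
The case $\kappa=0$ reads $\E|\cU^*|\le\rho s$.

\emph{Step 3: an upper bound on the left side.} Put $m_j=\langle u_j,\tilde\theta\rangle\ge0$ and $G_j=(g_j)_++2$. By Lemma~\ref{lem:basic}(ii) and the inequality $y-1\le y^2/4$,
\[
\log\frac{\ell(m_j+g_j)}{\ell((1-\kappa)m_j+g_j)}-1\le\kappa m_j(m_j+G_j)-1\le\kappa m_j^2+\frac{\kappa^2}4m_j^2G_j^2 .
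\]
Since $m_j^2\le\sum_{k\in\cA_j}\tilde\theta_k^2$, every antichain $U$ satisfies
\[
\sum_{j\in U}m_j^2G_j^2\le\sum_k\tilde\theta_k^2\max_{j:\,k\in\cA_j}G_j^2 .
\]
Each maximum runs over $D$ nodes. A union bound gives $\E\max_j(g_j)_+^2\le2\log D+2$, and so $\E\max_jG_j^2\le4\log D+12$. Therefore the left side of \eqref{key} is at most
\[
\kappa\,\E[\cE_{\tilde\theta}(\cU^*)]+\kappa^2(\log D+3)\|\theta\|^2 .
\]
By \eqref{immse}, the right side is at least $(\kappa-\kappa^2/2)B((1-\kappa)^2)-\rho s$. Divide by $\kappa$, and use $B\le\|\theta\|^2$ and $\log D+4\le\rho$.
\end{proof}

\subsection{Proof of the oracle inequality}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
The bound on $\E|\cU^*|$ is in Lemma~\ref{lem:ours}. Take $\kappa=\delta/(2\mu)\le1/4$ and $\gamma=(1-2\kappa)^2$. Then $\eta=(1-\kappa)^2-\gamma=2\kappa-3\kappa^2\ge\kappa$. Lemmas~\ref{lem:oracle} and~\ref{lem:ours} give
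\[
\Pow^*_\theta(\gamma)-\Pow_\theta(\cU^*)\le\kappa\rho+\frac{2\rho}{\kappa\mu^2}=\frac{\delta\rho}{2\mu}+\frac{4\rho}{\delta\mu}\le\frac{5\rho}{\delta\mu}.\qedhere
\]
\end{proof}

\subsection{Proof of the power formula}

\begin{lemma}\label{lem:F}
If $\mu\ge8$ and $0<\gamma\le2$, then $-\frac14\rho s\mu\le F(\gamma)-\Psi(\gamma)\le\frac74\rho s\mu$.
\end{lemma}
\begin{proof}
The functions $M_\gamma$ and $L$ below are invariant under automorphisms, so we may evaluate them at $y=\sqrt\gamma\,\theta+g$. Put $m_j=\langle u_j,\theta\rangle$ and $z_j=\langle u_j,y\rangle=\sqrt\gamma\,m_j+g_j$.

\emph{Lower bound.} If $U_\gamma$ is empty, then $\Psi(\gamma)=0\le F(\gamma)$. Otherwise apply \eqref{gibbs} to $L=\sum_U\pi(U)W(U,\cdot)$ and keep only the term $U_\gamma$. Lemma~\ref{lem:basic}(i) with $a=\sqrt\gamma\,m_j$, together with Lemma~\ref{lem:basic}(iii), gives
\[
F(\gamma)\ge\Psi(\gamma)-s\log\{8e^{9/8}(D+1)^2\}-2\sum_{j\in U_\gamma}\log(\sqrt\gamma\,m_j+3).
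\]
We have $|U_\gamma|\le s$ and $\sum_{j\in U_\gamma}m_j^2\le s\mu^2$. By concavity, the last sum is at most $s\log(\sqrt2\,\mu+3)$. As $16e^{9/8}\le60$, it follows that $F(\gamma)\ge\Psi(\gamma)-\rho s$, which suffices.

\emph{Upper bound.} Let $J=\{j:m_j\ge1\}$. Each level of the tree is an antichain, so $|J|\le\sum_jm_j^2\le Ds\mu^2$. Let $\mathcal T$ be the family of antichains $T\subseteq J$ with $|T|\le s$. Then $|\mathcal T|\le(eD\mu^2)^s$.

The term of $M_\gamma(y)$ indexed by $\sigma$ is $\prod_{j\in\sigma S}e^{b_jz_j-b_j^2/2}$, where $b_{\sigma(i)}=\sqrt\gamma\,\mu_i$. A factor with $j\in J$ is at most $e^{z_j^2/2}$. A factor with $j\notin J$ is at most $e^{\sqrt\gamma\,b_j}e^{b_jg_j-b_j^2/2}$. Also $\sum_j\sqrt\gamma\,b_j\le2s\mu$. Grouping the terms by $T=\sigma S\cap J$ gives
\[
M_\gamma(y)\le e^{2s\mu}\sum_{T\in\mathcal T}R_T\exp\Big\{\sum_{j\in T}\frac{z_j^2}2\Big\},\qquad
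R_T=\E_\sigma\Big[\mathbf 1\{\sigma S\cap J=T\}\prod_{j\in\sigma S\setminus T}e^{b_jg_j-b_j^2/2}\Big].
\]
The product has mean one over $g$. The set $\sigma^{-1}T$ is uniform among the images of $T$, and $S$ has $2^s$ subsets. So Lemma~\ref{lem:basic}(iv) yields
\[
\E R_T\le\PP[\sigma^{-1}T\subseteq S]\le2^se^{-H(T)}.
\]

Let $Q=\max_{T\in\mathcal T}\sum_{j\in T}g_j^2$. From $\E e^{Q/4}\le2^{s/2}|\mathcal T|$ we get $\E Q\le4\rho s$. By Cauchy--Schwarz, each $T\in\mathcal T$ satisfies
\[
\sum_{j\in T}\frac{z_j^2}2\le\frac\gamma2\,\cE_\theta(T)+\|\theta\|\sqrt{2Q}+\frac Q2\le\Psi(\gamma)+H(T)+\|\theta\|\sqrt{2Q}+\frac Q2 .
\]
Therefore
\[
\log M_\gamma(y)\le\Psi(\gamma)+2s\mu+\|\theta\|\sqrt{2Q}+\frac Q2+\log\sum_{T\in\mathcal T}e^{H(T)}R_T .
\]
By Jensen's inequality, the last term has mean at most $\log(2^s|\mathcal T|)\le\rho s$. Taking expectations,
\[
F(\gamma)-\Psi(\gamma)\le2s\mu+3s\mu\sqrt\rho+3\rho s .
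\]
This is at most $\frac74\rho s\mu$, because $\rho\ge8$ and $\mu\ge8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
The middle inequality holds because $\E|\cU^*|\le\rho s$. For the other two we may assume $\epsilon\mu\ge10\rho$, since otherwise they are trivial. In particular $\mu\ge8$. For $\gamma<\gamma'$, definition \eqref{Psi} gives
\[
\tfrac12(\gamma'-\gamma)\,\cE_\theta(U_\gamma)\le\Psi(\gamma')-\Psi(\gamma)\le\tfrac12(\gamma'-\gamma)\,\cE_\theta(U_{\gamma'}).
\]
By Lemma~\ref{lem:F}, increments of $F$ and of $\Psi$ within $(0,2]$ differ by at most $2\rho s\mu$. Apply \eqref{immse} on $[1-\epsilon,1-\epsilon/2]$ and on $[1+\epsilon/2,1+\epsilon]$ to obtain
\[
\frac{B(1-\epsilon/2)}{\|\theta\|^2}\ge\psi(1-\epsilon)-\frac{8\rho}{\epsilon\mu},\qquad
\frac{B(1+\epsilon/2)}{\|\theta\|^2}\le\psi(1+\epsilon)+\frac{8\rho}{\epsilon\mu}.
\]
For the lower bound, use Lemma~\ref{lem:ours} with $\kappa=1/\mu\le\epsilon/4$. Then $(1-\kappa)^2\ge1-\epsilon/2$, and the further loss is $2\rho/\mu$. For the upper bound, use Lemma~\ref{lem:oracle} with $\gamma=1$ and $\eta=\epsilon/2$. The further loss is $2\rho/(\epsilon\mu^2)$. Both losses are at most $2\rho/(\epsilon\mu)$.
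\end{proof}

\subsection{Proof of the barrier}

\begin{proof}[Proof of Theorem~\ref{thm:prds}]
We construct PRDS laws that often reproduce the signal model, but under which most faint nodes are null.

\emph{Patterns.} Write $f_k=f_k^0+f_k^1$ with $f_k^0(x)=f_k(\max\{x,t\})$. Both parts are nonnegative and nonincreasing, and $f_k^1$ vanishes on $[t,1]$. After drawing $I$ and $(f_k)$, independently mark each $k\in I$ \emph{weak} with probability $\int f_k^0$, and \emph{strong} otherwise. Let $\tilde f_k$ be the corresponding part, normalized to a density. We call $I$, together with the marks and these densities, a \emph{pattern}.

Drawing $p_k$ from $\tilde f_k$ for $k\in I$ reproduces the signal model. Almost surely, an item of $I$ with $p_k>t$ is weak. A weak item has $\tilde f_k\le1/t$, because $\int f_k^0\ge tf_k(t)$.

\emph{The law.} Let $n=\lceil(ht)^{-1/2}\rceil\ge2$. Draw $n$ independent patterns, with sets $I_i$ and distribution functions $\tilde F_{ik}$, and condition on them. Declare an item null if it lies in no $I_i$, or if it lies in exactly one and is weak there.

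Take independent uniforms $V_1,\dots,V_K$, Bernoulli$(1/n)$ variables $\xi_1,\dots,\xi_n$, and a Bernoulli$(\beta)$ variable $\zeta$, where $\beta=\{1+1/(nt)\}^{-1}$. If $\zeta=0$, set all p-values to one. If $\zeta=1$, set
\[
p_k=\min\big(\{V_k\}\cup\{\tilde F_{ik}^{-1}(V_k):\ k\in I_i,\ \xi_i=1\}\big).
\]
Note that $\tilde F_{ik}^{-1}(v)\le v$, since $\tilde F_{ik}$ is concave.

\emph{The law is valid and PRDS.} A null p-value has density at most $\beta\{1+1/(nt)\}=1$ on $(0,1)$, so $\PP[p_k\le x]\le x$. Let $\mathcal D$ be a nonempty increasing set, and let $k\in I_i$ be null. For $x<1$,
\[
\PP[\bm p\in\mathcal D\mid p_k=x]=\alpha(x)\varphi_1(x)+\{1-\alpha(x)\}\varphi_0(x),
\]
where
\[
\alpha(x)=\frac{\tilde f_{ik}(x)}{\tilde f_{ik}(x)+n-1},\qquad
\varphi_b(x)=\PP[(x,\bm p_{-k})\in\mathcal D\mid\zeta=1,\ \xi_i=b].
\]
The function $\alpha$ is nonincreasing and both $\varphi_b$ are nondecreasing. Also $\varphi_1\le\varphi_0$, because switching on $\xi_i$ can only lower p-values. So the conditional probability is nondecreasing on $(0,1)$, and it equals one at $x=1$. If $k$ lies in no $I_i$, then $p_k$ is independent of $\bm p_{-k}$ given $\zeta=1$, and the same conclusion holds. Hence $\cU$ has FDR at most $q$ given the patterns, and so also on average over them.

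\emph{Counting false discoveries.} The event that $\zeta=1$ and exactly one $\xi_i$ equals one is independent of the patterns. Its probability is $\beta(1-1/n)^{n-1}\ge\beta/e$. Condition on this event and on the index $i$. Then pattern $i$ and $\bm p$ follow the signal model, and the other patterns are independent of them and of $\cU$.

A node that is faint for pattern $i$ is null unless one of the other sets $I_{i'}$ meets it. That happens with probability at most $(n-1)h$. Therefore
\[
q\ge\frac\beta e\,\{1-(n-1)h\}\ \E\left[\frac{|\{j\in\cU:\ j\text{ is faint}\}|}{|\cU|}\right],
\]
with the expectation taken in the signal model. Finally, $1/(nt)\le\sqrt{h/t}$ and $(n-1)h\le\sqrt{h/t}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The random vector $\sigma\theta$ defines a signal model, since a one-sided Gaussian p-value with positive mean has a decreasing density. Each leaf is a signal with probability $h=s/K$. Take $t=ch$ for a fixed $c>1$.

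Let $N$ be the number of reported signals with $p_k>t$, and $V$ the number of reported null leaves. All of these leaves are faint, and $|\cU|\le s+V$. The faint fraction is thus at least $(N+V)/(s+V)\ge N/s$. By Theorem~\ref{thm:prds}, the power is at most
\[
\Phi\big(\mu-\Phi^{-1}(1-t)\big)+eq\,\frac{1+c^{-1/2}}{1-c^{-1/2}} .
\]
As $K/s\to\infty$ we have $\Phi^{-1}(1-t)=\sqrt{2\log(K/s)}+o(1)$. Letting $c\to\infty$ afterwards completes the proof.
\end{proof}

\end{document}
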